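\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Law}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\textbf{Exact Conditions for Normal Approximation with Moments for $U$- and $V$-statistics of an Absolutely Regular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{n,1},\ldots,X_{n,n}$ be an absolutely regular triangular array, not necessarily stationary. For every mixing rate and every $p\ge2$, we find the exact order of the variance above which a nonhomogeneous $U$- or $V$-statistic with bounded kernels is asymptotically normal together with its moments up to order $p$. The sufficient condition also covers weighted and incomplete statistics of growing order, whose linear part may vanish, and its dependence on the order cannot be improved. This strengthens the theorems of V.~Mikhailov and N.~Mezhennaya. The proof rests on a concentration inequality for the conditional standard deviations of the statistic which is uniform in time.
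\end{abstract}

\section*{Introduction}

The {\it nonhomogeneous $U$-statistic} and {\it $V$-statistic} of order $r$ of real random variables $X_{n,1},\ldots,X_{n,n}$ are the sums
\begin{gather*}
U_n=\sum_{1\le j_1<\ldots<j_r\le n}f_{n;j_1,\ldots,j_r}(X_{n,j_1},\ldots,X_{n,j_r}),\\
V_n=\sum_{j_1,\ldots,j_r=1}^n f_{n;j_1,\ldots,j_r}(X_{n,j_1},\ldots,X_{n,j_r}).
\end{gather*}
We assume that the kernels are measurable and $|f_{n;j_1,\ldots,j_r}|\le F_n$. Dependence within a row is measured by the {\it absolute regularity coefficients}
$$
\beta_n(l)=\max_{1\le k\le n-l}\bigl\|\Law(X_{\le k},X_{\ge k+l})-\Law(X_{\le k})\otimes\Law(X_{\ge k+l})\bigr\|,\quad 1\le l<n,
$$
and $\beta_n(l)=0$ for $l\ge n$. Here $X_{\le k}=(X_{n,1},\ldots,X_{n,k})$, $X_{\ge k}=(X_{n,k},\ldots,X_{n,n})$, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$. We write $\D W$ for the variance of $W$ and put $W^*=(W-\E W)/\sqrt{\D W}$.

The classical way to prove asymptotic normality, due to W.~Hoeffding~\cite{Hoeff}, is to show that the statistic is close to its linear part. K.~Yoshihara~\cite{Yosh} carried this out for stationary absolutely regular sequences. Among recent results of this kind are those of D.~Giraudo~\cite{Gir} for a fixed, possibly unbounded, kernel and a stationary sequence with $\sum l\beta(l)<\infty$, and the Berry--Esseen bounds of B.~Williams and Y.~Hafouta~\cite{WH} for nonstationary sequences with sufficiently fast polynomial $\phi$-mixing.

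For $r=1$, strongly mixing triangular arrays were studied by E.~Rio~\cite{Rio} and Y.~Hafouta~\cite{Haf}. A theorem of S.~Janson~\cite{J21} shows that for $r=1$ and $m_n$-dependent rows it is enough to have $F_n^2m_n^2/\D U_n\to0$.

For arbitrary $r$, with both the kernels and the distribution depending on $n$, V.~Mikhailov and N.~Mezhennaya obtained the following result. They used the method of moments in the form given to it in~\cite{J88} and~\cite{TC}.

\begin{theorem}[Theorems 2 and 3 of~\cite{MM}]\label{thMM}
Suppose that each row is a segment of a strictly stationary absolutely regular sequence, and that there are natural numbers $m_n$ and $b_0\in(0,2/3]$ such that
\begin{equation}\label{eq:MM}
\frac{F_n^2m_n^{2-b}n^{2(r-1)+b}r^{4-2b}}{\D U_n}+\bigl(\beta_n(m_n)\bigr)^b\frac{F_n^2n^{2r}}{\D U_n}\to0
\end{equation}
for every $b\in(0,b_0]$. Then $U_n^*$ tends to the standard normal law in distribution and with all moments. The same is true with $V_n$ in place of $U_n$.
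\end{theorem}

In particular, the conclusion holds if $F_n$ is bounded, $\D U_n\ge Cn^{2(r-1)+\varkappa}$ with $\varkappa>0$, and $\beta_n(l)$ decreases faster than every power of $l$, uniformly in $n$.

We replace~\eqref{eq:MM} by a condition which is exact for each mixing rate and each order of the moments. We also drop stationarity, allow the order $r$ to grow, and replace $F_nn^{r-1}$ by the total weight of the summands that contain one observation. Our kernels remain bounded, and we do not estimate the rate of convergence.

\section{Limit Theorems}

Let $\mathcal N$ be a standard normal variable and $p\ge2$. We say that a sequence $W_n$ has {\it property} $\mathrm N_p$ if $W_n^*\to\mathcal N$ in distribution and $\E|W_n^*|^p\to\E|\mathcal N|^p$. Given the first requirement, the second is equivalent to uniform integrability of $|W_n^*|^p$, so all moments of order at most $p$ converge. Property $\mathrm N_2$ is just asymptotic normality.

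The mixing rate enters our conditions only through the integers
\begin{equation}\label{eq:L}
L_{n,p}=\min\Bigl\{m\ge1:\ n\sum_{m\le l<n}l^{p-2}\beta_n(l)\le m^p\Bigr\}.
\end{equation}
Clearly, $L_{n,2}\le L_{n,p}\le n$. If the coefficients are multiplied by a natural number $C$, then $L_{n,p}$ increases at most $C$ times.

Consider a finite sum
\begin{equation}\label{eq:W}
W_n=\sum_\alpha f_{n,\alpha}(X_{n,1},\ldots,X_{n,n}).
\end{equation}
Each measurable function $f_{n,\alpha}$ depends only on the coordinates from a set $J_{n,\alpha}$, where $|J_{n,\alpha}|\le r_n$, and changes by at most $a_{n,\alpha}$ when one coordinate is changed. Put
$$
\Delta_n=\max_{1\le t\le n}\ \sum_{\alpha:\,t\in J_{n,\alpha}}a_{n,\alpha}.
$$

\begin{theorem}\label{thMain}
Let $p\ge2$ and let the joint distribution of $X_{n,1},\ldots,X_{n,n}$ be arbitrary. If
\begin{equation}\label{eq:main}
\frac{\Delta_n^2\bigl(r_nL_{n,2}^2+L_{n,p}^2\bigr)}{\D W_n}\to0,\quad n\to\infty,
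\end{equation}
then $W_n$ has property $\mathrm N_p$. Moreover, whether or not~\eqref{eq:main} holds,
\begin{equation}\label{eq:Ros}
\bigl(\E|W_n-\E W_n|^p\bigr)^{1/p}\le C(p)\Bigl(\sqrt{\D W_n}+\Delta_n\sqrt{r_n}\,L_{n,2}+\Delta_nL_{n,p}\Bigr),
\end{equation}
where $C(p)$ depends only on $p$.
\end{theorem}

For the statistics $U_n$ and $V_n$ this takes the following form.

\begin{theorem}\label{thUV}
Let $r\ge1$ and $p\ge2$ be fixed. If
\begin{equation}\label{eq:UV}
\frac{F_n^2\,n^{2(r-1)}L_{n,p}^2}{\D U_n}\to0,
\end{equation}
then $U_n$ has property $\mathrm N_p$. The same is true with $V_n$ in place of $U_n$.
\end{theorem}

\begin{remark}
By~\eqref{eq:L}, $L_{n,p}\le\min\{m,n\}+n(\beta_n(m))^{1/p}$ for every natural $m$. With $b=2/p$ we get
$$
L_{n,p}^2\le2m^{2-b}n^b+2n^2(\beta_n(m))^b.
$$
Thus~\eqref{eq:MM} for a single $b\in(0,1]$ already gives property $\mathrm N_{2/b}$, without stationarity. In particular, Theorem~\ref{thUV} contains Theorem~\ref{thMM}.
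\end{remark}

\begin{remark}
In Theorem~\ref{thMain} the statistic need not be close to a linear one. For example, let $W_n=\sum f_{n;i,j}(X_{n,i},X_{n,j})$, where $|f_{n;i,j}|\le1$ and the sum is over the edges of any graph of bounded degree on $\{1,\ldots,n\}$. The kernels may all be degenerate. Condition~\eqref{eq:main} holds if $L_{n,p}^2=o(\D W_n)$, whereas~\eqref{eq:MM} with $F_n=1$ requires $n^2=o(\D W_n)$, which is impossible.
\end{remark}

Condition~\eqref{eq:UV} cannot be weakened for any mixing rate, even in the stationary case. Fix numbers $B_n>0$ and $1\ge\bar\beta_n(1)\ge\ldots\ge\bar\beta_n(n-1)\ge0$, and define $\bar L_{n,p}$ by~\eqref{eq:L} with $\bar\beta_n$ in place of $\beta_n$. Let $\mathcal K$ be the class of all sequences $U_n$ of order $r$ whose rows are segments of strictly stationary absolutely regular sequences and which satisfy, for some $C$ and all large $n$,
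\begin{equation}\label{eq:class}
\beta_n(l)\le C\bar\beta_n(l)\quad(1\le l<n),\qquad F_n\le C,\qquad \D U_n\ge C^{-1}B_n^2n^{2(r-1)}.
\end{equation}
Independent signs and the kernel $x_1+\ldots+x_r$ show that $\mathcal K$ is nonempty whenever $B_n^2=O(n)$.

\begin{theorem}\label{thNec}
Let $r\ge1$, $p\ge2$, and let $\mathcal K$ be nonempty. All members of $\mathcal K$ have property $\mathrm N_p$ if and only if $\bar L_{n,p}/B_n\to0$. The same is true for $V$-statistics.
\end{theorem}

Direct calculation from~\eqref{eq:L} gives the following thresholds ($a,c>0$, $m_n\le n$):
$$
\begin{array}{l|l|l}
\bar\beta_n(l)&\text{range of }p&\text{order of }\bar L_{n,p}\\ \hline
\mathbf 1\{l<m_n\}&\text{any}&m_n\\
e^{-cl}&\text{any}&\ln n\\
l^{-a}&p<a+1&n^{1/(a+1)}\\
l^{-a}&p=a+1&(n\ln n)^{1/(a+1)}\\
l^{-a}&p>a+1&n^{1-a/p}
\end{array}
$$
Thus, for uniformly bounded kernels and exponential mixing, the exact condition for the whole conclusion of Theorem~\ref{thMM} is $\D U_n/(n^{2(r-1)}\ln^2n)\to\infty$. If instead $\D U_n\ge Cn^{2(r-1)+\varkappa}$ with $0<\varkappa\le1$, then the bound $\beta_n(l)=O(l^{-a})$ guarantees $\mathrm N_p$ exactly when
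$$
a>\max\bigl\{2/\varkappa-1,\ p(1-\varkappa/2)\bigr\}.
$$

The last theorem shows that the factor $r_n$ in~\eqref{eq:main} cannot be replaced by $o(r_n)$, already for independent or finitely dependent variables.

\begin{theorem}\label{thOrder}
Let $n=rmq$, where $r,m,q$ are natural numbers, $r\to\infty$, $q\to\infty$, and $m$ varies arbitrarily. There are sums~\eqref{eq:W} with $r_n=r$ and $\beta_n(m)=0$, so that $L_{n,p}\le m$, for which $\D W_n\sim rm^2\Delta_n^2/(8e)$ and $W_n^*\to(1-\mathcal N^2)/\sqrt2$ in distribution.
\end{theorem}

\section{On the Method of Proof}

As S.~Janson did for $m$-dependent sums~\cite{J21}, we reveal the observations one at a time and estimate the second moment of the quadratic variation of the resulting martingale. For $r\ge2$ there is a new difficulty: every past observation can affect the conditional variance of the statistic. Moreover, the variance may be small because the summands cancel, so they cannot be estimated separately.

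We replace the future of the sequence by an independent copy and regard the conditional standard deviation as a function of the past. This function turns out to satisfy a one-sided Lipschitz condition of the type introduced by M.~Talagrand~\cite{Tal}. Such a condition is preserved by taking maxima. We can therefore control all times at once, with no loss depending on $n$. The moments are then treated by the good-$\lambda$ method (see D.~Burkholder~\cite{Bur}).

\begin{remark}
The use of couplings for concentration under dependence goes back to K.~Marton~\cite{Mar}; see also~\cite{Sam,CCKR}. Lemma~\ref{lConv} below is a variant of these arguments. For independent variables, Lemma~\ref{lVar} follows from the variance drop inequality of M.~Madiman and A.~Barron~\cite{MB}. Also for independent variables, the scale $\sqrt r\,\Delta$ occurs in A.~Barvinok's theorem~\cite{Bar} on the zeros of $\E e^{zW}$.
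\end{remark}

We use two known results: the maximal coupling theorem and the martingale central limit theorem.

\begin{theorem}[S.~Goldstein~\cite{Gol}; see also {\cite[Ch.~4]{Tho}}]\label{thG}
Any two distributions on $\mathbb R^N$ are the laws of random vectors $\xi,\xi'$ on a common probability space such that
$$
\Pb\{\xi_{\ge t}\ne\xi'_{\ge t}\}=\|\Law(\xi_{\ge t})-\Law(\xi'_{\ge t})\|\quad\text{for all }t=1,\ldots,N.
$$
\end{theorem}

\begin{theorem}[Theorem 2.3 of D.~McLeish~\cite{McL}]\label{thML}
Let $(d_{n,k})$ be an array of martingale differences with $\sup_n\E\max_kd_{n,k}^2<\infty$. If $\max_k|d_{n,k}|\to0$ and $\sum_kd_{n,k}^2\to1$ in probability, then $\sum_kd_{n,k}\to\mathcal N$ in distribution.
\end{theorem}

\section{Proofs of Theorems~\ref{thMain} and~\ref{thUV}}

We omit the index $n$ and write $w=\sum_\alpha f_\alpha$, $W=w(X)$,
$$
\sigma^2=\D W,\qquad m=L_{n,2},\qquad \delta=\sqrt r\,m\Delta .
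$$
We may assume that $\Delta>0$. By the definition of $m$,
\begin{equation}\label{eq:tail}
\sum_{l\ge m}\beta(l)\le m^2/n.
\end{equation}
Let $\E_k$ be the conditional expectation given $X_{\le k}$, with $\E_0=\E$. For $0\le k<t\le n$ put $b_{k,t}=\|\Law(X_{\ge t}\mid X_{\le k})-\Law(X_{\ge t})\|$. The definition of $\beta$ and the convexity of the norm give
\begin{equation}\label{eq:b}
\E b_{k,t}\le\beta(t-k),\qquad b_{k,t}\le\E_kb_{s,t}\quad(k\le s<t).
\end{equation}

Let $Y$ be an independent copy of the whole vector $X$. For $x\in\mathbb R^n$ and $0\le k\le n$ define
$$
\mu_k(x)=\E w(x_{\le k},Y_{>k}),\qquad \varphi_k(x)=\sqrt{\D w(x_{\le k},Y_{>k})}.
$$
When the argument is omitted, it is $X$. Thus $\mu_0=\E W$, $\varphi_0=\sigma$, and $\mu_n=W$. A change of one coordinate changes $w$ by at most $\Delta$. Hence:
\begin{equation}\label{eq:Lip}
\begin{gathered}
\mu_k(x)\text{ and }\varphi_k(x)\text{ change by at most }\Delta\text{ when one}\\
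\text{coordinate of }x\text{ is changed or }k\text{ is changed by }1.
\end{gathered}
\end{equation}

The main estimate is the following.

\begin{lemma}\label{lMax}
For every $k$, $\ \D\max_{j\ge k}\varphi_j\le288\,\delta^2$.
\end{lemma}

We deduce it from two auxiliary statements.

\begin{lemma}\label{lConv}
Let $G$ and $c_1,\ldots,c_n\ge0$ be measurable functions on $\mathbb R^n$ such that for all $x,x'$
\begin{equation}\label{eq:conv}
G(x)-G(x')\le\sum_tc_t(x)\mathbf 1\{x_t\ne x'_t\},\qquad\sum_tc_t^2(x)\le K^2.
\end{equation}
Then $\D G(X)\le16mK^2$.
\end{lemma}

\begin{lemma}\label{lVar}
Let $rm\le n$. For each $\alpha$, let $h_\alpha$ be a function of $(X_t,\,t\in J_\alpha)$ with $|h_\alpha|\le z_\alpha$, where $z_\alpha$ is a constant. Then
$$
\D\sum_\alpha a_\alpha h_\alpha\le18m\Delta\Sigma,\quad\text{where }\ \Sigma=\sum_\alpha a_\alpha z_\alpha^2.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{lConv}$]
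The function $G$ is bounded by~\eqref{eq:conv}. Put $k_j=\min\{jm,n\}$ for $0\le j\le N=\lceil n/m\rceil$; note that $N\le2n/m$. Fix $j\ge1$, and let $\zeta=X_{\le k_j}$ and $g(\zeta)=\E_{k_j}G(X)$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $X_{\le k_{j-1}}$. By symmetry,
$$
\E\bigl(\E_{k_j}G-\E_{k_{j-1}}G\bigr)^2=\tfrac12\E\bigl(g(\zeta)-g(\zeta')\bigr)^2=\E\bigl(g(\zeta)-g(\zeta')\bigr)_+^2.
$$

For fixed values of $\zeta$ and $\zeta'$, couple the two corresponding conditional laws of $X_{>k_j}$ by Theorem~\ref{thG}. This extends $\zeta,\zeta'$ to random vectors $\xi,\xi'\in\mathbb R^n$, whose first $k_{j-1}$ coordinates agree. Let $I_j=(k_{j-1},k_j+m]\cap\{1,\ldots,n\}$, and let $R$ be the number of $t>k_j+m$ with $\xi_t\ne\xi'_t$. By~\eqref{eq:conv},
$$
G(\xi)-G(\xi')\le\sum_{t\in I_j}c_t(\xi)+K\sqrt R .
$$
Since $|I_j|\le2m$, the Cauchy--Schwarz inequality gives
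$$
\bigl(g(\zeta)-g(\zeta')\bigr)_+^2\le4m\,\E_{k_j}\sum_{t\in I_j}c_t^2(X)+2K^2\sum_{t>k_j+m}\bigl(b_{k_j,t}(\zeta)+b_{k_j,t}(\zeta')\bigr).
$$
By~\eqref{eq:tail} and~\eqref{eq:b}, the last term has expectation at most $4K^2m^2/n$. Each $t$ belongs to at most two of the sets $I_j$. Summing over $j$, we obtain
$$
\D G(X)\le8mK^2+4NK^2m^2/n\le16mK^2.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{lVar}$]
Put $\nabla_k=\E_k-\E_{k-1}$. Call $k$ {\it near} to $\alpha$ if $J_\alpha\cap[k,k+m)\ne\varnothing$, and {\it far} from $\alpha$ otherwise. Split $\sum_\alpha a_\alpha\nabla_kh_\alpha=A_k+A'_k$ into its near and far terms. The variance in question is at most $2\sum_k\E A_k^2+2\sum_k\E(A'_k)^2$.

For each $k$, the weights $a_\alpha$ of the near terms sum to at most $m\Delta$. Therefore
\begin{equation}\label{eq:near}
\sum_k\E A_k^2\le m\Delta\sum_\alpha a_\alpha\sum_k\E(\nabla_kh_\alpha)^2\le m\Delta\Sigma.
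\end{equation}

For the far terms, fix $\alpha,\gamma$ and put $J=J_\alpha\cup J_\gamma$. We must sum $\E(\nabla_kh_\alpha\nabla_kh_\gamma)$ over those $k$ that are far from both $\alpha$ and $\gamma$. The values $k>\max J$ contribute zero. The other values form the intervals $(s,t-m]$, where $t\in J$, $s$ is the predecessor of $t$ in $J\cup\{0\}$, and $s<t-m$. By orthogonality of martingale differences, such an interval contributes
\begin{equation}\label{eq:interval}
\E\bigl[(\E_{t-m}h_\alpha-\E_sh_\alpha)(\E_{t-m}h_\gamma-\E_sh_\gamma)\bigr].
\end{equation}

Suppose that $t\in J_\alpha$; the case $t\in J_\gamma$ is symmetric. If $J_\gamma$ has no element $\ge t$, the second factor vanishes. Otherwise let $u$ be the least such element. Then $h_\gamma$ is a function of $X_{\le s}$ and $X_{\ge u}$. Integrating its second argument with respect to $\Law(X_{\ge u})$, we get a function $\bar h$ of $X_{\le s}$ with $|\E_{t-m}h_\gamma-\bar h|\le2z_\gamma b_{t-m,u}$. The first factor in~\eqref{eq:interval} is bounded by $2z_\alpha$ and is orthogonal to functions of $X_{\le s}$. So we may replace $\E_sh_\gamma$ by $\bar h$, and~\eqref{eq:interval} is at most $4z_\alpha z_\gamma\beta(m+u-t)$.

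Different intervals give different pairs in $J_\alpha\times J_\gamma$, because $t$ is the smaller member of the pair. Put $y_t=\sum_{\alpha:\,t\in J_\alpha}a_\alpha z_\alpha$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:y}
\sum_ty_t^2\le\Delta\sum_t\sum_{\alpha:\,t\in J_\alpha}a_\alpha z_\alpha^2\le r\Delta\Sigma.
\end{equation}
Using~\eqref{eq:tail} and $rm\le n$, we obtain
$$
\sum_k\E(A'_k)^2\le4\sum_{t,u}y_ty_u\,\beta(m+|t-u|)\le\frac{8m^2}n\sum_ty_t^2\le8m\Delta\Sigma .
$$
Together with~\eqref{eq:near}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{lMax}$]
We show that each $\varphi_j$ satisfies~\eqref{eq:conv} with $K^2=18rm\Delta^2$. Then so does $\max_{j\ge k}\varphi_j$: at a point $x$, take the weights of the first $j$ at which the maximum is attained. Lemma~\ref{lConv} then gives the result.

If $rm>n$, we can take $c_t=\Delta$ by~\eqref{eq:Lip}. Let $rm\le n$ and fix $x$. If $\varphi_j(x)=0$, take $c_t(x)=0$. Otherwise put
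$$
v=\frac{w(x_{\le j},Y_{>j})-\mu_j(x)}{\varphi_j(x)},\qquad v_\alpha=\E(v\mid Y_t,\,t\in J_\alpha),\qquad z_\alpha=\E|v_\alpha| .
$$
Written through regular conditional distributions of $Y$, the numbers $z_\alpha$ are measurable in $x$. Since $\E v=0$ and $\E v^2=1$, we have $\varphi_j(x')\ge\E\bigl(v\,w(x'_{\le j},Y_{>j})\bigr)$, with equality for $x'=x$. Consequently,
\begin{align*}
\varphi_j(x)-\varphi_j(x')&\le\sum_\alpha\E\Bigl[v_\alpha\bigl(f_\alpha(x_{\le j},Y_{>j})-f_\alpha(x'_{\le j},Y_{>j})\bigr)\Bigr]\\
&\le\sum_\alpha a_\alpha z_\alpha\sum_{t\in J_\alpha}\mathbf 1\{x_t\ne x'_t\}.
\end{align*}
So we take $c_t(x)=\sum_{\alpha:\,t\in J_\alpha}a_\alpha z_\alpha$. As in~\eqref{eq:y}, $\sum_tc_t^2(x)\le r\Delta\Sigma$.

To bound $\Sigma$, apply Lemma~\ref{lVar} to the sequence $Y$ and the functions $h_\alpha=z_\alpha\sgn v_\alpha$:
$$
\Sigma=\E\Bigl(v\sum_\alpha a_\alpha h_\alpha\Bigr)\le\Bigl(\D\sum_\alpha a_\alpha h_\alpha\Bigr)^{1/2}\le(18m\Delta\Sigma)^{1/2}.
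$$
Hence $\Sigma\le18m\Delta$, as required.
\end{proof}

We now compare $\mu_k$ and $\varphi_k$ with the true conditional mean and standard deviation. Put
$$
M_k=\E_kW,\qquad S_k=\bigl(\E_k(W-M_k)^2\bigr)^{1/2},\qquad s_k=(\E S_k^2)^{1/2},
$$
and $d_k=M_k-M_{k-1}$. Then $S_k^2=\E_k\sum_{j>k}d_j^2$ is a nonnegative supermartingale, $\sigma=s_0\ge\ldots\ge s_n=0$, and $\E d_k^2=s_{k-1}^2-s_k^2$.

\begin{lemma}\label{lDec}
There is a random variable $Z\ge\Delta^2$ with $\E Z\le6\delta^2$ such that, almost surely,
$$
(M_k-\mu_k)^2+(S_k-\varphi_k)^2\le\E_kZ,\quad k=0,\ldots,n.
$$
\end{lemma}

\begin{lemma}\label{lUnif}
If $\lambda\ge\max\{s_k,\delta\}$, then
$$
\Bigl(\E\bigl(\max_{j\ge k}\varphi_j-s_k\bigr)_+^2\Bigr)^{1/2}\le55\,\lambda^{1/3}\delta^{2/3}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{lDec}$]
Fix $X_{\le k}$ and couple $\Law(X_{>k}\mid X_{\le k})$ with $\Law(X_{>k})$ by Theorem~\ref{thG}. Let $k+R$ be the last index at which the two vectors differ, with $R=0$ if they coincide. Then $\Pb\{R\ge t-k\}=b_{k,t}$, and the two values of $w$ differ by at most $\Delta R$.

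Any two square integrable variables satisfy
$$
(\E\xi-\E\xi')^2+\bigl(\sqrt{\D\xi}-\sqrt{\D\xi'}\bigr)^2\le\E(\xi-\xi')^2 .
$$
Also, $R^2\le2m^2+4\sum_{i\ge1}i\,\mathbf 1\{R\ge m+i\}$. Therefore
$$
(M_k-\mu_k)^2+(S_k-\varphi_k)^2\le\Delta^2\Bigl(2m^2+4\sum_{t>k+m}(t-k-m)b_{k,t}\Bigr).
$$
By~\eqref{eq:b}, $(t-k-m)b_{k,t}\le\E_k\sum_{s=k+1}^{t-m}b_{s,t}$. So we can take
$$
Z=\Delta^2\Bigl(2m^2+4\sum_{s\ge1}\ \sum_{s+m\le t\le n}b_{s,t}\Bigr).
$$
By~\eqref{eq:tail}, $\E Z\le6m^2\Delta^2\le6\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{lUnif}$]
Dividing $W$ by $\lambda$, we may assume that $\lambda=1$. Put $\varepsilon=\delta^{2/3}\le1$ and $G=\max_{j\ge k}\varphi_j$. The maximal inequality for nonnegative supermartingales gives
\begin{gather*}
\Pb\Bigl\{\max_{j\ge k}S_j>s_k+4\varepsilon\Bigr\}\le\frac{s_k^2}{(s_k+4\varepsilon)^2}\le\frac1{1+4\varepsilon}\le1-\frac{4\varepsilon}5,\\
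\Pb\Bigl\{\max_j\E_jZ>16\varepsilon^2\Bigr\}\le\frac{6\delta^2}{16\varepsilon^2}=\frac{3\varepsilon}8 .
\end{gather*}
By Lemma~\ref{lDec}, $\Pb\{G\le s_k+8\varepsilon\}\ge\varepsilon/3$. Lemma~\ref{lMax} now yields
$$
(\E G-s_k-8\varepsilon)_+^2\,\varepsilon/3\le\D G\le288\varepsilon^3 .
$$
Thus $\E G\le s_k+38\varepsilon$ and $\sqrt{\D G}\le17\varepsilon$, and the claim follows.
\end{proof}

The last lemma controls the tails.

\begin{lemma}\label{lTail}
For each $p\ge2$ there are constants $\eta\in(0,1)$ and $K_p\ge12$, depending only on $p$, such that the variable $\rho=\max_k\bigl(\eta|\mu_k-\mu_0|+\varphi_k\bigr)$ satisfies
$$
\Pb\{\rho>2\lambda\}\le2^{-p-1}\Pb\{\rho>\lambda\}+\frac nl\beta(l),\qquad l=\Bigl\lfloor\frac\lambda{12\Delta}\Bigr\rfloor,
$$
for all $\lambda\ge\sigma+K_p\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{lTail}$]
Put $\rho_k(x)=\eta|\mu_k(x)-\mu_0|+\varphi_k(x)$. This function satisfies~\eqref{eq:Lip} with $2\Delta$ in place of $\Delta$. Note that $l\ge1$ and $\rho_0=\sigma\le\lambda$.

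For $j\ge1$, let $A_j$ be the event that the first $k$ with $\rho_k(X)>\lambda$ exists and lies in $((j-1)l,jl]$. These events partition $\{\rho>\lambda\}$. Fix $j$ and put $k_0=(j+1)l$. On $A_j$ we have $\rho_k(X)\le\lambda+4l\Delta\le4\lambda/3$ for all $k\le\min\{k_0,n\}$. So $A_j$ can meet $\{\rho>2\lambda\}$ only if $k_0<n$. There are at most $n/l$ such $j$.

Let $\hat X$ be $X$ with the coordinates $jl+1,\ldots,k_0$ replaced by zeros. On $A_j$ we still have $\rho_{k_0}(\hat X)\le4\lambda/3$, because $\rho_{(j-1)l}(\hat X)\le\lambda$. Moreover, $|\rho_k(\hat X)-\rho_k(X)|\le\lambda/6$ for all $k$. Hence $A_j\cap\{\rho>2\lambda\}$ is contained in
\begin{equation}\label{eq:event}
A_j\cap\Bigl\{\max_{k>k_0}\rho_k(\hat X)-\rho_{k_0}(\hat X)>\lambda/2\Bigr\}.
\end{equation}
This event depends only on $X_{\le jl}$ and $X_{>k_0}$. Making these two vectors independent changes its probability by at most $\beta(l)$.

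Having done so, fix a value of $X_{\le jl}$ for which $A_j$ occurs, and let $x=\hat X_{\le k_0}$. The function $\tilde w(y)=w(x,y_{>k_0})$, $y\in\mathbb R^n$, is a sum of the form~\eqref{eq:W} with the same $J_\alpha$ and $a_\alpha$. We mark its characteristics by a tilde. For $k\ge k_0$,
$$
\tilde\mu_k(y)=\mu_k(x,y_{>k_0}),\qquad\tilde\varphi_k(y)=\varphi_k(x,y_{>k_0}),
$$
while $\tilde\mu_0=\mu_{k_0}(\hat X)$ and $\tilde\sigma=\varphi_{k_0}(\hat X)\le2\lambda$. So the conditional probability of~\eqref{eq:event} is at most
$$
\Pb\Bigl\{\max_k|\tilde\mu_k-\tilde\mu_0|>\frac\lambda{4\eta}\Bigr\}+\Pb\Bigl\{\max_k\tilde\varphi_k-\tilde\sigma>\frac\lambda4\Bigr\}.
$$
By Lemma~\ref{lDec}, $|\tilde\mu_k-\tilde\mu_0|\le|\tilde M_k-\tilde M_0|+(\E_kZ)^{1/2}$. Doob's inequality bounds the first probability by $64\eta^2\lambda^{-2}(\tilde\sigma^2+6\delta^2)\le640\eta^2$. Lemma~\ref{lUnif}, with $k=0$ and $2\lambda$ in place of $\lambda$, bounds the second by $10^5(\delta/\lambda)^{4/3}$.

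Choose $\eta$ and $K_p$ so that $640\eta^2+10^5K_p^{-4/3}\le2^{-p-1}$. Then
$$
\Pb(A_j\cap\{\rho>2\lambda\})\le2^{-p-1}\Pb(A_j)+\beta(l),
$$
and it remains to sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thMain}$]
We first prove asymptotic normality. Normalize so that $\sigma=1$; then $\delta\to0$ by~\eqref{eq:main}.

Put $H=\max_k(\varphi_k-s_k)_+$. Fix a natural number $N$ and let $k_i=\min\{k:s_k\le i/N\}$, $i=1,\ldots,N$. Given $k$, take $i=\max\{1,\lceil Ns_k\rceil\}$. Then $k\ge k_i$ and $s_{k_i}\le s_k+1/N$. Thus
$$
H\le\frac1N+\sum_{i=1}^N\bigl(\max_{j\ge k_i}\varphi_j-s_{k_i}\bigr)_+ .
$$
For large $n$, Lemma~\ref{lUnif} gives $(\E H^2)^{1/2}\le1/N+55N\delta^{2/3}$. Since $N$ is arbitrary, $\E H^2\to0$.

Let $T=2H^2+2Z$ and $T_k=\E_kT$, so that $\E T\to0$. The variable $\varphi_k$ is a function of $X_{\le k}$, whence $\varphi_k\le s_k+\E_kH$. Lemma~\ref{lDec} and~\eqref{eq:Lip} now give
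\begin{equation}\label{eq:T}
S_k\le s_k+\sqrt{T_k},\qquad d_k^2\le9\max\{T_{k-1},T_k\}.
\end{equation}
By Doob's inequality, $\max_k|d_k|\to0$ in probability. Also, $\E\max_kd_k^2\le1$. To apply Theorem~\ref{thML}, it remains to show that $Q=\sum_kd_k^2$ tends to $1$.

Fix $u\in(0,1)$. Let $\tau$ be the first $k$ with $T_k>u^2$, or $n+1$ if there is none. For large $n$ we have $T_0\le u^2$, so $\tau\ge1$. Put $Q'=\sum_{k<\tau}d_k^2$. By~\eqref{eq:T},
\begin{align*}
\E(Q-Q')&=\E\bigl[(d_\tau^2+S_\tau^2)\mathbf 1\{\tau\le n\}\bigr]\\
&\le\E\bigl[(11T_\tau+2)\mathbf 1\{\tau\le n\}\bigr]\le(11+2u^{-2})\,\E T\to0 .
\end{align*}
In particular, $\E Q'\to1$. The event $\{k<\tau\}$ is determined by $X_{\le k}$, and on it $d_k^2\le9u$ and $S_k^2\le s_k^2+3u$. Therefore
\begin{align*}
\E(Q')^2&\le\sum_k\E\bigl[\mathbf 1\{k<\tau\}\,d_k^2\,(d_k^2+2S_k^2)\bigr]\le\sum_k(s_{k-1}^2-s_k^2)(2s_k^2+15u)\\
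&\le\sum_k(s_{k-1}^4-s_k^4)+15u=1+15u .
\end{align*}
It follows that $\limsup\E|Q-1|\le\sqrt{15u}$. Since $u$ is arbitrary, $Q\to1$ in probability, and $W_n^*\to\mathcal N$ in distribution.

We turn to the moments, assuming for the present neither~\eqref{eq:main} nor $\sigma=1$. With the notation of Lemma~\ref{lTail}, put
$$
\lambda_0=\sigma+K_p\delta+12\Delta L_{n,p},\qquad I(y)=\E(\rho^p-y^p)_+=\int_y^\infty p\lambda^{p-1}\Pb\{\rho>\lambda\}\,d\lambda .
$$
The variable $\rho$ is bounded, so $I(y)<\infty$. Integrating the inequality of Lemma~\ref{lTail}, we get $I(2y)\le I(y)/2+\varepsilon_n$ for $y\ge\lambda_0$, where
$$
\varepsilon_n=2^pp\sum_{l\ge L_{n,p}}12\Delta\,(24\Delta l)^{p-1}\,\frac nl\beta(l)\le p\,(48\Delta L_{n,p})^p
$$
by~\eqref{eq:L}. Since $I(\lambda_0)\le(2\lambda_0)^p+I(2\lambda_0)$, we have $I(\lambda_0)\le2(2\lambda_0)^p+2\varepsilon_n$. By induction,
\begin{equation}\label{eq:UI}
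I(2^i\lambda_0)\le2^{1-i}(2\lambda_0)^p+2\varepsilon_n,\quad i=0,1,\ldots
\end{equation}

Recall that $\rho\ge\eta|W-\E W|$. So~\eqref{eq:UI} with $i=0$ proves~\eqref{eq:Ros}. If~\eqref{eq:main} holds and $\sigma=1$, then $\lambda_0\to1$ and $\varepsilon_n\to0$. Now~\eqref{eq:UI} gives $\lim_{y\to\infty}\limsup_nI(y)=0$. Hence the variables $|W_n^*|^p$ are uniformly integrable, and property $\mathrm N_p$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thUV}$]
Both $U_n$ and $V_n$ have the form~\eqref{eq:W} with $a_\alpha=2F_n$. A given index occurs in at most $rn^{r-1}$ summands, so $\Delta_n\le2rF_nn^{r-1}$. Since $L_{n,2}\le L_{n,p}$, condition~\eqref{eq:UV} implies~\eqref{eq:main}.
\end{proof}

\section{Proofs of Theorems~\ref{thNec} and~\ref{thOrder}}

Theorem~\ref{thNec} is based on a sequence with rare long constant runs. Runs of this kind are a familiar source of counterexamples under mixing (see, e.g.,~\cite{DMR}). We need to fit them to an arbitrary rate.

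\begin{lemma}\label{lEx}
For every $n$ there is a strictly stationary finitely dependent sequence $\xi_t\in\{-1,0,1\}$ with $\E\xi_t=0$ whose absolute regularity coefficients are at most $\bar\beta_n(l)$, $1\le l<n$, and whose sum $\Xi_n=\xi_1+\ldots+\xi_n$ satisfies
$$
\Pb\{\Xi_n=0\}\ge1/2,\qquad\E|\Xi_n|^p\ge2^{-2p-3}\bar L_{n,p}^{\,p}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{lEx}$]
Write $L=\bar L_{n,p}$. Set $\bar\beta_n(0)=1$, $\bar\beta_n(n)=0$, and $\pi_j=\bar\beta_n(j)-\bar\beta_n(j+1)$. Below, $j$ ranges over $L-1,\ldots,n-1$. Put
$$
\nu=n\sum_j\frac{\pi_j}{j+1},\qquad\Lambda=n\sum_j(j+1)^{p-1}\pi_j,\qquad\theta=\frac1{4\max\{1,\nu\}} .
$$
If $L\ge2$, the minimality of $L$ gives $\Lambda\ge n\sum_{l\ge L-1}l^{p-2}\bar\beta_n(l)>(L-1)^p$. If $L=1$, then $\Lambda\ge n$. In both cases $\Lambda\ge(L/2)^p$. Also $\Lambda\ge L^p\nu$, so $\theta\Lambda\ge(L/2)^p/4$.

To the integer intervals $[s,s+j]$, $s\in\mathbb Z$, assign independent symmetric marks in $\{-1,0,1\}$, nonzero with probability $q_j=\theta\pi_j/(j+1)$. Call an interval {\it active} if its mark is nonzero. Let $\xi_t$ be the sign of the sum of the marks of all intervals containing $t$. This sequence is stationary, symmetric, and finitely dependent.

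The probability that some active interval contains both $k$ and $k+l$ is at most $\sum_{j\ge l}(j+1)q_j\le\bar\beta_n(l)/4$. Deleting all intervals that contain both points makes $\xi_{\le k}$ and $\xi_{\ge k+l}$ independent. It changes their joint law and each of the two marginal laws by at most $\bar\beta_n(l)/4$. This proves the bound on the coefficients.

The expected number of active intervals meeting $[1,n]$ is $\sum_j(n+j)q_j\le2\theta\nu\le1/2$. Hence $\Pb\{\Xi_n=0\}\ge1/2$, and a given interval $[s,s+j]$ meeting $[1,n]$ is the only active one to do so with probability at least $q_j/2$. For each $j$, at least $n$ of these intervals have $(j+1)/2$ or more points in $[1,n]$. Therefore
$$
\E|\Xi_n|^p\ge\sum_j\frac{nq_j}2\Bigl(\frac{j+1}2\Bigr)^p=2^{-p-1}\theta\Lambda\ge2^{-2p-3}L^p.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thNec}$]
Sufficiency follows from Theorem~\ref{thUV}, since~\eqref{eq:class} implies $L_{n,p}=O(\bar L_{n,p})$.

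Conversely, suppose that all members of $\mathcal K$ have property $\mathrm N_p$, but $\bar L_{n,p}/B_n$ is bounded away from zero along a subsequence. Take a member $U'_n$ of $\mathcal K$. Multiplying its kernels by factors not exceeding $1$, we may assume that $\D U'_n=C^{-1}B_n^2n^{2(r-1)}$ for large $n$.

Let $(\xi_t)$ from Lemma~\ref{lEx} be independent of the sequence underlying $U'_n$. Its $U$-statistic with the kernel $\sgn x_1+\ldots+\sgn x_r$ is $U''_n=\binom{n-1}{r-1}\Xi_n$. The sum $U_n=U'_n+U''_n$ is a $U$-statistic of the sequence of pairs, which we code by real numbers through a Borel bijection. The coefficients of a pair of independent sequences do not exceed the sums of their coefficients. So $U_n$ belongs to $\mathcal K$.

We have $U_n^*=c_n(U'_n)^*+R_n$ with independent terms, where $c_n^2=\D U'_n/\D U_n$ and $R_n=U''_n/\sqrt{\D U_n}$. Since $\E R_n^2\le1$, along a further subsequence $c_n\to c$ and $R_n\to R$ in distribution. The characteristic function of $R$ must be $\exp\{-(1-c^2)t^2/2\}$. But $\Pb\{R=0\}\ge1/2$, so $c=1$ and $R=0$.

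Both $|U_n^*|^p$ and $|(U'_n)^*|^p$ are uniformly integrable, and hence so is $|R_n|^p$. Thus $\E|R_n|^p\to0$ along our subsequence. On the other hand, $\D U_n\sim\D U'_n$ there, and Lemma~\ref{lEx} bounds $\E|R_n|^p$ from below by a positive constant times $(\bar L_{n,p}/B_n)^p$. This is a contradiction.

For $V$-statistics, the factor $\binom{n-1}{r-1}$ becomes $rn^{r-1}$ and nothing else changes.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{thOrder}$]
Divide $1,\ldots,n$ into $r$ consecutive groups, and each group into $q$ consecutive blocks of length $m$. Give the blocks independent symmetric signs, and let $X_t$ be the sign of the block containing $t$. Then $\beta_n(m)=0$. Put $\theta=r^{-1/2}$ and
$$
W_n=\frac{\sqrt r}{(mq)^r}\sum\cos\bigl(\theta(\sgn X_{j_1}+\ldots+\sgn X_{j_r})\bigr),
$$
where $j_s$ runs over the $s$th group. We can take $a_\alpha=2(mq)^{-r}$, so that $\Delta_n=2/(mq)$.

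Let $y_s$ be the mean of the $q$ signs in the $s$th group, and let $e_k$ be the $k$th elementary symmetric polynomial in $y_1,\ldots,y_r$. Then
$$
W_n=\sqrt r\,\mathrm{Re}\prod_{s=1}^r(\cos\theta+iy_s\sin\theta)=\sqrt r\,(\cos\theta)^r\sum_{k\ge0}(-1)^k(\tan\theta)^{2k}e_{2k}.
$$
The variables $e_k$ are orthogonal, and $\E e_k^2=\binom rkq^{-k}$. Since $r\tan^2\theta\to1$, the term with $k=1$ in the last sum has variance asymptotic to $1/(2q^2)$, while the terms with $k\ge2$ have total variance $O(q^{-4})$. As $(\cos\theta)^{2r}\to1/e$, we get
$$
\D W_n\sim\frac r{2eq^2}=\frac{rm^2\Delta_n^2}{8e}.
$$
Finally,
$$
\frac{2q}re_2=\Bigl(\sqrt{q/r}\sum_sy_s\Bigr)^2-\frac1r\sum_sqy_s^2\to\mathcal N^2-1
$$
in distribution. Here we used the central limit theorem for the $rq$ signs, and Chebyshev's inequality with $\E qy_s^2=1$ and $\E(qy_s^2)^2\le3$. This gives the stated limit of $W_n^*$.
\end{proof}

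\section{A Remark About Strong Mixing}

In Theorem~\ref{thMain} the coefficients $\beta_n(l)$ cannot be replaced by the strong mixing coefficients, already for $r_n=2$.

Let $n=2N$, and let $\Pb_0$ be the law of $n$ independent uniform vectors $X_t\in\{0,1\}^d$, coded by real numbers. Put $\chi_t=(-1)^{\langle X_t,X_{t+N}\rangle}$ for $t\le N$. Let $\Pb$ be $\Pb_0$ conditioned on $\chi_1=\ldots=\chi_N$. Its density is $c\sum_I\prod_{t\in I}\chi_t$, where $I$ runs over the subsets of $\{1,\ldots,N\}$ of even size, and $c\to1$ as $d\to\infty$ with $n$ fixed.

Take events $A$ and $B$ determined by $X_{\le k}$ and $X_{>k}$, respectively. If $I$ contains an index $t$ with $t\le k<t+N$, then
$$
\Bigl|\E_0\Bigl(\mathbf 1_A\mathbf 1_B\prod_{s\in I}\chi_s\Bigr)\Bigr|\le2^{-d/2}.
$$
To see this, fix all variables except $X_t,X_{t+N}$ and use that the matrix $((-1)^{\langle x,y\rangle})$ has norm $2^{d/2}$. The remaining pairs $(t,t+N)$ all lie on one side of the cut. So the sum $\psi$ of the remaining products depends only on that side, and $\E_0\psi\to1$. Uniformly in $k$, $A$, and $B$,
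$$
\Pb(A\cap B)=\E_0(\mathbf 1_A\mathbf 1_B\psi)+o(1)=\Pb(A)\Pb(B)+o(1),\quad d\to\infty.
$$

Choose $d=d_n$ so large that all strong mixing coefficients are at most $n^{-p}$ and $\Pb\{\chi_1=1\}\to1/2$. The analogue of $L_{n,p}$ then equals $1$. The sum $W_n=\chi_1+\ldots+\chi_N$ has $r_n=2$, $\Delta_n=2$, and $\D W_n\sim N^2$, so the analogue of~\eqref{eq:main} holds. But $W_n$ takes only the two values $\pm N$.

\begin{thebibliography}{99}

\bibitem{Hoeff} W.~Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} \textbf{19} (1948), 293--325.

\bibitem{Yosh} K.~Yoshihara, Limiting behavior of $U$-statistics for stationary, absolutely regular processes, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{35} (1976), 237--252.

\bibitem{Gir} D.~Giraudo, Functional central limit theorems for $U$-statistics of $\beta$-mixing data, arXiv:2605.30999 (2026).

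\bibitem{WH} B.~Williams, Y.~Hafouta, Berry--Esseen bounds for statistics of non-stationary, $\phi$-mixing random variables, arXiv:2604.03712 (2026).

\bibitem{Rio} E.~Rio, About the Lindeberg method for strongly mixing sequences, \emph{ESAIM Probab. Statist.} \textbf{1} (1995/97), 35--61.

\bibitem{Haf} Y.~Hafouta, Convergence rates in the functional CLT for $\alpha$-mixing triangular arrays, arXiv:2107.02234 (2021).

\bibitem{J21} S.~Janson, A central limit theorem for $m$-dependent variables, arXiv:2108.12263 (2021).

\bibitem{J88} S.~Janson, Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs, \emph{Ann. Probab.} \textbf{16} (1988), 305--312.

\bibitem{TC} M.~I.~Tikhomirova, V.~P.~Chistyakov, On the asymptotic normality of some sums of dependent random variables, \emph{Diskret. Mat.} \textbf{27} (2015), no.~4.

\bibitem{MM} V.~G.~Mikhailov, N.~M.~Mezhennaya, Normal approximation for $U$- and $V$-statistics of a stationary absolutely regular sequence, \emph{Sib. Elektron. Mat. Izv.} \textbf{17} (2020), 672--682; arXiv:1904.06691.

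\bibitem{Tal} M.~Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} \textbf{81} (1995), 73--205.

\bibitem{Bur} D.~L.~Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} \textbf{1} (1973), 19--42.

\bibitem{Mar} K.~Marton, A measure concentration inequality for contracting Markov chains, \emph{Geom. Funct. Anal.} \textbf{6} (1996), 556--571.

\bibitem{Sam} P.-M.~Samson, Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes, \emph{Ann. Probab.} \textbf{28} (2000), 416--461.

\bibitem{CCKR} J.-R.~Chazottes, P.~Collet, C.~K\"ulske, F.~Redig, Concentration inequalities for random fields via coupling, \emph{Probab. Theory Related Fields} \textbf{137} (2007), 201--225.

\bibitem{MB} M.~Madiman, A.~Barron, Generalized entropy power inequalities and monotonicity properties of information, \emph{IEEE Trans. Inform. Theory} \textbf{53} (2007), 2317--2329.

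\bibitem{Bar} A.~Barvinok, On the zeros of partition functions with multi-spin interactions, arXiv:2406.04179 (2024).

\bibitem{Gol} S.~Goldstein, Maximal coupling, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{46} (1979), 193--204.

\bibitem{Tho} H.~Thorisson, \emph{Coupling, Stationarity, and Regeneration}, Springer, New York, 2000.

\bibitem{McL} D.~L.~McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} \textbf{2} (1974), 620--628.

\bibitem{DMR} P.~Doukhan, P.~Massart, E.~Rio, The functional central limit theorem for strongly mixing processes, \emph{Ann. Inst. H.~Poincar\'e Probab. Statist.} \textbf{30} (1994), 63--82.

\end{thebibliography}

\end{document}
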